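# Two Boxes on One Truck: Shared Shocks in Contextual Packaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the contextual packaging problem of Gong and Johnson, a box fails when a random shock falls below a failure probability that is monotone in the context and in the packaging. They show that the resulting *conditional one-sided feedback* cannot improve on $T^{2/3}$ regret. In their model, every box draws its own shock. We ask what happens when boxes on the same truck share it.

We determine the minimax regret up to logarithmic factors. Suppose there are $K$ actions, $N$ orders per day and $n\ge2$ boxes per truck, and let $\rho$ measure how far the shocks within a truck are from identical. The minimax regret is
$$\tilde\Theta\Big(\big(K(\rho+1/N)\big)^{1/3}T^{2/3}+\sqrt{(K+n)T}+N\Big).$$
In particular, a provider who chooses which boxes travel together can reach $\tilde O(\sqrt{KT})$ regret with no assumption on the shape of the optimal policy. For continuous actions and Lipschitz costs, the minimax regret is $\tilde\Theta(\rho^{1/4}T^{3/4}+T^{2/3}+\sqrt{nT}+N)$. There, a single companion box lowers the exponent from $3/4$ to $2/3$, without convexity.

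**Key words:** Contextual packaging, Contextual bandits, Conditional one-sided feedback, Common random numbers, Minimax regret

## 1. Introduction

A meal kit spoils when its journey is harsher than its ice and liner can withstand. Gong and Johnson model the choice of packaging as a contextual bandit, and observe that each outcome carries counterfactual information. A box that failed would also have failed with less ice or in hotter weather. A box that survived would also have survived with more ice or in cooler weather. They call this conditional one-sided feedback.

Their verdict on this feedback is negative: even with two actions, the regret over $T$ boxes can be $\Omega(T^{2/3})$. To obtain $\tilde O(K^5\sqrt T)$ regret with $K$ actions, they use a different assumption, *directional structure*, under which the optimal action increases with the context.

### 1.1. Motivation

The causes of failure that Gong and Johnson name are long transit times and refrigeration malfunctions. These happen to vehicles, and a vehicle carries more than one box. When two boxes meet the same shock, the counterfactual implied by one can be compared with the actual outcome of the other.

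One might expect this dependence only to hurt, since $T$ boxes on trucks of size $n$ see just $T/n$ independent shocks. On the other hand, two boxes with similar failure probabilities now nearly always have the same outcome, so the difference between their probabilities can be measured with little noise. Which effect wins, and how should the trucks be loaded?

### 1.2. Our Work

Table 1 answers the first question, and our algorithms answer the second. The parameter $\rho$ is defined in Section 4. It is $0$ when the shocks on a truck are identical, which is the case described in the following bullets.

- **Conditional one-sided feedback can give square-root regret.** With trucks of bounded size and $N\asymp\sqrt T$ orders per day, the minimax regret is $\tilde\Theta(\sqrt{KT})$. Neither directional structure nor continuity is needed.
- **There is a best truck size.** With one truck per day and $K$ fixed, the minimax regret is $\tilde\Theta(n^{-1/3}T^{2/3}+\sqrt{nT})$. Up to logarithms, sharing helps when $1\ll n\ll T^{1/3}$ and hurts beyond that. The best size is $n\asymp T^{1/5}$, with regret $\tilde\Theta(T^{3/5})$.
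- **With continuous actions, two boxes are enough.** Already at $n=N=2$, the regret drops from $\tilde\Theta(T^{3/4})$ to $\tilde\Theta(T^{2/3})$. Gong and Johnson obtain the latter rate by assuming convexity in the action. Larger trucks and more daily orders do not improve the exponent.

| | $K$ actions | Continuous actions, Lipschitz costs |
|---|---|---|
| Independent shocks (Remark 1) | $K^{1/3}T^{2/3}$ | $T^{3/4}$ |
| Shared shocks, $n\ge2$ | $(K(\rho+\frac1N))^{1/3}T^{2/3}+\sqrt{(K+n)T}+N$; Theorems 1 and 3 | $\rho^{1/4}T^{3/4}+T^{2/3}+\sqrt{nT}+N$; Theorems 2 and 4 |

**Table 1.** Minimax regret, up to logarithmic factors, when the failure probability is monotone. The second row is the contribution of this paper.

### 1.3. Paper Layout

Section 2 reviews related work and Section 3 gives the model. Section 4 states the structural properties and the lower bounds. Section 5 presents the main algorithm, Section 6 treats continuous actions, and Section 7 concludes. Deferred proofs are in the appendices.

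## 2. Literature Review

### 2.1. Contextual Bandits

Under independent noise, Chatterjee and Sen (2021) prove that $\tilde\Theta(T^{2/3})$ is the minimax regret for two arms whose means are monotone in the context. Like them, we eliminate actions using confidence bands for monotone functions. Building such bands from local averages at all scales follows Dümbgen (2003). For Lipschitz losses with scalar contexts and actions, the optimal exponent is $3/4$ (Lu et al. 2010, Slivkins 2014). Our continuous lower bound adapts the hidden bump of Kleinberg and Leighton (2003).

### 2.2. Shared Randomness

Two evaluations of one loss function are known to be much more useful than one (Agarwal et al. 2010). The closest work to ours is Zuo (2026). There the learner plays two ordered actions against the same adversarial loss and observes its monotone components. Telescoping the observed increments gives $\tilde O(\sqrt{T\log|\mathcal F|})$ regret against a class $\mathcal F$ of experts. We also telescope low-variance differences, as does multilevel Monte Carlo (Giles 2008).

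In packaging, two-point feedback would mean shipping the same order twice. Here each order is shipped once, and its companions have independent contexts. Useful comparisons must be found among the orders that happen to arrive. This is the source of the term in $1/N$.

With identical shocks, the outcomes on a truck locate the shock between two consecutive failure probabilities. This is a form of interval censoring (Groeneboom and Wellner 1992). In that literature, a second random inspection time improves the pointwise estimation rate by only a logarithmic factor (Birgé 1999). Consistently with this, our finite-action exponent remains $2/3$ when $N=2$.

## 3. Problem Formulation

There are $T$ orders, arriving $N$ per day. Each day's orders leave on $N/n$ trucks with $n$ slots each, where $n$ divides $N$ and $N$ divides $T$. Contexts are I.I.D. from an unknown distribution $\mu$ on $[0,1]$. After seeing the day's contexts, the provider chooses an action $a\in\mathcal A$ for every order and assigns the boxes to slots. We call a context–action pair $z=(x,a)$ a *point*.

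Each truck then independently draws a shock vector $(\xi_1,\dots,\xi_n)$ from an unknown law with $\mathrm{Unif}[0,1]$ marginals. A box with point $z$ in slot $i$ has failure indicator
$$Y=1\{\xi_i\le p(z)\},$$
where $p$ is unknown. All outcomes are observed before the next day. The model of Gong and Johnson is the case $n=N=1$. Except in Remark 1, we assume $n\ge2$.

The expected cost of a point is
$$\ell(z)=c(z)+Q(z)p(z).$$
The material and environmental cost $c$ and the failure penalty $Q$ are known measurable functions with values in $[0,1]$. The regret is
$$\mathbb E\sum_{t=1}^T\Big(\ell(x_t,a_t)-\min_a\ell(x_t,a)\Big).$$

In the *finite setting*, $\mathcal A=\{1,\dots,K\}$ with $2\le K\le T$. In the *continuous setting*, $\mathcal A=[0,1]$ and $c,Q,p$ are 1-Lipschitz in each argument. Tildes hide powers of $\log T$, and all other implied constants are absolute.

## 4. Structural Properties

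### 4.1. Ordered Failures

We keep the monotonicity that underlies conditional one-sided feedback.

**Property 1 (Ordered Failures).** *The function $p(x,a)$ is nondecreasing in $x$ and nonincreasing in $a$.*

This property allows the optimal action to switch back and forth arbitrarily often as the context grows.

### 4.2. Shared Shocks

**Property 2 (Shared Shocks).** *For a parameter $\rho\in[0,1]$, we have $\mathbb P(\xi_i\le u<\xi_j)\le\rho$ for all slots $i,j$ and all $u$.*

The property holds, for example, if the shocks on a truck are always within $\rho$ of one another. Independent shocks satisfy it with $\rho=1/4$.

Our algorithms use it through one inequality. Two boxes on the same truck, with points $z,z'$ and outcomes $Y,Y'$, satisfy
$$\mathbb E|Y-Y'|\le|p(z)-p(z')|+2\rho.\tag{1}$$
Indeed, replacing $p(z')$ by $p(z)$ changes $Y'$ with probability $|p(z)-p(z')|$. After this replacement, the outcomes differ with probability at most $2\rho$.

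*Toy Example.* Let two boxes have failure probabilities $0.49$ and $0.51$. The variance of $Y-Y'$ is about $0.5$ under independent shocks and about $0.02$ under identical shocks. To profit from this, the provider must find boxes with close failure probabilities without knowing $p$. It must also turn differences into absolute values, and it must package both boxes nearly optimally.

### 4.3. Negative Results from Table 1

**Theorem 1.** *In the finite setting, every algorithm has, on some instance with Properties 1 and 2, regret*
$$\Omega\Big((K\rho)^{1/3}T^{2/3}+\Big(\frac{K}{N\log T}\Big)^{1/3}T^{2/3}+\sqrt{(K+n)T}+N\Big).$$

**Theorem 2.** *In the continuous setting, every algorithm has, on some instance with Properties 1 and 2, regret*
$$\Omega\big(\rho^{1/4}T^{3/4}+T^{2/3}+\sqrt{nT}+N\big).$$

It suffices to prove each term separately. All constructions take $Q\equiv1$ and $\mu$ uniform.

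Let $\delta\le1/2$ and $h\le\delta/4$ be powers of $1/2$. Call the intervals $[j\delta,(j+1)\delta]$ *blocks* and the intervals $[jh,(j+1)h]$ *windows*. A window is *central* if it lies in the middle half of a block. We use two shock laws, both satisfying Property 2.

- Under the *common law*, $\xi_1=\dots=\xi_n$. Here we set $\delta=1/2$, which serves only to define central windows.
- Under the *block law*, used when $\rho>0$, $\delta$ is the largest power of $1/2$ not exceeding $\min\{\rho,1/2\}$. The truck picks a uniform block, and its shocks are independent and uniform in that block.

For two instances, let TV denote the total variation distance between the laws of the full history. Each $x_t$ is independent of earlier days, and decisions depend on $p$ only through earlier days. Hence, *given $x_t$, the two laws of $a_t$ are also within TV of each other.*

**Lemma 1.** *Suppose $p$ and $p'$ agree outside a set $C$ of points, and on $C$ both take values in one central window. Let $V$ be the expected number of boxes played in $C$ under $p$. Then $\mathrm{TV}\le hV$ under the common law, and $\mathrm{TV}\le2h\sqrt{V/\delta}$ under the block law.*

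**Lemma 2.** *In both settings, the minimax regret is $\Omega(\sqrt{nT}+N)$.*

These lemmas are proved in Appendix A, and Theorem 2 in Appendix B.

*Proof of Theorem 1.* Let $k=K-1$. Write a context as $x=(i-1+u)/k$, with *segment* $i\in\{1,\dots,k\}$ and $u\in[0,1)$. Define
$$p_0(x,a)=\min\{1,\max\{0,kx-a+1\}\},\qquad c=1-p_0.$$
Thus $p_0$ equals $1$ for $a<i$, equals $u$ for $a=i$, and equals $0$ for $a>i$.

A *cell* is the set of contexts in one segment whose $u$ lies in a given central window. There are $k/(2h)$ cells, each of mass $h/k$. Give each cell an independent uniform sign $\sigma$, and on that cell set
$$p(x,i)=u+\sigma\phi(u),\qquad\phi(u)=\mathrm{dist}(u,h\mathbb Z).$$
Elsewhere let $p=p_0$. Property 1 holds, and $p(x,i)$ stays in the window of $u$. On a cell, action $i$ costs $1+\sigma\phi(u)$ and every other action costs $1$.

Suppose that flipping any one sign always gives $\mathrm{TV}\le1/2$. Fix a cell and all other signs. Given $x_t$ in the cell, the probabilities of a wrong choice under the two signs sum to at least $1/2$. The integral of $\phi$ over the cell is $h^2/(4k)$. The average regret is therefore at least
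$$T\cdot\frac{k}{2h}\cdot\frac14\cdot\frac{h^2}{4k}=\frac{Th}{32}.\tag{2}$$
We now give three admissible choices of $h$.

*The term $\sqrt{KT}$.* We have $V\le Th/k$. Under the common law, Lemma 1 permits $h\asymp\sqrt{K/T}$.

*The term in $\rho$.* If $\rho<\sqrt{K/T}$, this term is at most $\sqrt{KT}$. Otherwise $(K\rho/T)^{1/3}\le\rho$, and under the block law Lemma 1 permits $h\asymp(K\rho/T)^{1/3}$.

*The term in $N$.* Use the common law. For a box $t$ in segment $i$, let $y_t=p(x_t,i)$. Its other actions have known outcomes, so it suffices to bound TV after adding $1\{\xi\le y_t\}$ to the history for every box.

We use the affinity $\mathrm{Aff}(P,P')=\int\sqrt{dP\,dP'}$. It multiplies over independent components and satisfies
$$1-\mathrm{Aff}\le\mathrm{TV}\le\sqrt{2(1-\mathrm{Aff})}.$$

Flip the sign of a cell with window $\Gamma$. Fix one day's contexts and any loading. A truck with no box in the cell has the same outcome law under both signs. For a box $t$ in the cell, let $d_t$ be the distance from $\Gamma$ to the set consisting of $0$, $1$ and the values $y_{t'}$ of the day's other $N-1$ boxes. This distance is the same under both signs. We claim that the truck carrying $t$ satisfies
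$$1-\mathrm{Aff}\le\frac{h^2}{\max\{h,d_t\}}.\tag{3}$$

The sign matters only when $\xi\in\Gamma$, which gives the bound $h$. Now suppose $d_t>0$, so that only $y_t$ moves. The probabilities of the outcome patterns are the gaps between consecutive values $y$ on the truck, with $0$ and $1$ included. Only the two gaps next to $y_t$ change. Each is at least $d_t$ and changes by at most $h$. Hence $1-\mathrm{Aff}=\frac12\sum(\sqrt P-\sqrt{P'})^2\le h^2/(4d_t)$, proving (3).

Each other value $y_{t'}$ lies in a uniformly random window. Summing over windows, and using $h\le1/8$,
$$\mathbb E\frac1{\max\{h,\mathrm{dist}(y_{t'},\Gamma)\}}\le3+2\sum_{j\le1/h}\frac1j\le6\ln\frac1h.$$
Since $\Gamma\subseteq[1/8,7/8]$, it follows that $\mathbb E[1/\max\{h,d_t\}]\le6N\ln(1/h)$.

Sum (3) over the day's boxes in the cell and average over the contexts. Whatever the past and the loading rule, the day's conditional affinity is at least $1-6N^2h^3\ln(1/h)/k$. Iterating over the $T/N$ days gives
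$$1-\mathrm{Aff}\le6NTh^3\ln(1/h)/k$$
for the full history. This is at most $1/8$ for a suitable $h\asymp(K/(NT\log T))^{1/3}$.

Substituting the three choices into (2) and using Lemma 2 completes the proof. □

## 5. Main Algorithm

The algorithm uses rough knowledge of $p$ to find boxes with similar failure probabilities, and ships them together. The resulting comparisons sharpen its knowledge of $p$, which permits closer matches in the next epoch.

### 5.1. Bands and Epochs

Let $\Lambda=\lceil20\log_2(KT)\rceil$, so that $\Lambda e^{-\Lambda}\le(KT)^{-10}$. Let $\mathcal D=\{2^{-j}:0\le j\le\lceil\log_2T\rceil\}$, and let $w_0\le1/T$ be its smallest element.

We maintain a *band* $L(z)\le U(z)$, initially $[0,1]$, which only shrinks. It is *valid* if $L\le p\le U$ everywhere. If an update ever produces $L>U$, the algorithm plays arbitrarily from then on. The *active* actions at $x$ are
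$$S(x)=\big\{a:(c+QL)(x,a)\le\min_{a'}(c+QU)(x,a')\big\}.$$

The *class* $w(x)$ is the smallest element of $\mathcal D$ that is at least $(U-L)(x,a)$ for all $a\in S(x)$. Under a valid band, an optimal action $a^*$ is active. Every active $a$ then satisfies
$$\ell(x,a)\le(c+QU)(x,a^*)+w(x)\le\ell(x,a^*)+2w(x).\tag{4}$$

Let $W(x)$ be the set of active actions with $U-L>w(x)/2$, except that $W(x)=S(x)$ when $w(x)=w_0$. Let $\nu$ be the law of $(x,a)$ when $x\sim\mu$ and $a$ is uniform on $W(x)$. Put
$$Z_w=\{(x,a):w(x)=w,\ a\in W(x)\},\qquad\beta_w=\nu(Z_w).$$

Epoch $E=0,1,\dots$ has *size* $m_E=N\lceil\gamma^E\rceil$, where $\gamma=1+1/(4\Lambda)$. It uses a predetermined number of boxes between $m_E$ and $\Lambda m_E$, unless the horizon ends first. The band is updated only at the end of an epoch. A point of $Z_w$ is *resolved* if its updated width $U-L$ is at most $w/2$.

**Lemma 3.** *Let $\varepsilon(m)>0$ with $m\varepsilon(m)$ nondecreasing. Suppose an algorithm plays only active actions while its band is valid. Suppose also that each completed epoch of size $m$, started from any valid band, satisfies:*

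*(a) the new band is valid with probability at least $1-T^{-2}$;*

*(b) whenever $\beta_ww\ge\varepsilon(m)$, the resolved part of $Z_w$ has expected $\nu$-mass at least $\beta_w/2$.*

*Then the regret is $\tilde O(N+T\varepsilon(T))$.*

The proof is in Appendix C.

Our updates use empirical Bernstein bounds, in the spirit of Audibert et al. (2009). A *sample* is a list $\Delta_1,\dots,\Delta_M\in[-1,1]$, and its *radius* is
$$\mathrm{rad}=\frac{2\sqrt{\Lambda\sum_i|\Delta_i|}+5\Lambda}{M}.$$
An empty sample has mean $0$ and radius $\infty$.

**Lemma 4.** *(a) Suppose the $\Delta_i$ are independent with $\mathbb E|\Delta_i|\le v$. With probability at least $1-4e^{-\Lambda}$, the sample is* accurate*, meaning that:*

- *its mean is within $\mathrm{rad}$ of its expectation, and*
- *$\mathrm{rad}\le\eta$ for every $0<\eta\le v$ such that $M\ge36\Lambda v/\eta^2$.*

*(b) Suppose each of $m/n$ trucks holds $\lfloor n/2\rfloor$ trials, all independent with success probability $q$. If $0<\eta\le\min\{v,1\}$ and*
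$$\frac{432\Lambda v}{m\eta^2}\Big(n+\frac1q\Big)\le1,\tag{5}$$
*then with probability at least $1-e^{-\Lambda}$, at least $36\Lambda v/\eta^2$ trucks hold a success.*

The proof is in Appendix D.

### 5.2. Matched Loading

For $w\in\mathcal D$ and a power of two $r\in[w,2]$, an *$r$-group* of class $w$ is a set
$$J=\{z\in Z_w:\lfloor L(z)/r\rfloor=j\}.$$
Groups at different scales $r$ are regarded as distinct. Each class has at most $2/r$ nonempty $r$-groups. Under a valid band, $p$ takes values in $[jr,(j+2)r]$ on $J$.

The groups of class $w$ form a tree whose root is the $2$-group $Z_w$. The children of an $r$-group are the $r/2$-groups inside it. Set $G(J)=0$ for a root and $G(J)=\mathbb E_\nu[p\mid J]$ for other groups. Groups of mass zero almost surely produce no samples and can be ignored.

**Algorithm 1: Matched Loading (one epoch of size $m$)**

*Shipping.* For each $r\in\mathcal D\cup\{2\}$, run a stage of $m/N$ days. On each day of stage $r$:

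1. Give every order an independent uniform action from $W(x)$.
2. In index order, put $\lfloor n/2\rfloor$ boxes on each truck. Mark each of them as a *probe* independently with probability $1/4$. The unloaded boxes form the *reserve*.
3. If $r\le1$, then within each $r$-group, pair probes with reserve boxes in index order until either runs out. Put each partner on its probe's truck. If $r=2$, regard every probe as paired with a fictitious partner whose outcome is $0$.
4. Fill the remaining slots in index order.

*Estimation.* For an $r$-group $J$ and a set $C\subseteq J$, form the sample $(J,C)$ as follows. From each stage-$r$ truck that has a paired probe in $C$, take the first such probe, and record its outcome minus its partner's.

5. Set $\hat G=\mathrm{err}=0$ at the roots. For each child $J'$ of a group $J$, set
$$\hat G(J')=\hat G(J)+\mathrm{mean}(J,J'),\qquad\mathrm{err}(J')=\mathrm{err}(J)+\mathrm{rad}(J,J').$$
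6. For each group $J$, action $a$ and interval $I$, let $C=J\cap(I\times\{a\})$. If the sample $(J,C)$ is nonempty, set
$$\hat p=\hat G(J)+\mathrm{mean}(J,C),\qquad s=\mathrm{err}(J)+\mathrm{rad}(J,C).\tag{6}$$
Let $x_1,\dots,x_M$ be the contexts of its probes. Replace $U(x,a)$ by $\min\{U(x,a),\hat p+s\}$ for $x\le\min_ix_i$. Replace $L(x,a)$ by $\max\{L(x,a),\hat p-s\}$ for $x\ge\max_ix_i$.

Gong and Johnson show that naively imputing counterfactual outcomes is biased, because which outcomes get imputed depends on the realized shock. Algorithm 1 avoids this by fixing its pairs before the shocks are drawn.

**Lemma 5.** *If an epoch starts from a valid band, then with probability at least $1-T^{-2}$, all its nonempty samples are accurate, with $v=2r+2\rho$ in stage $r$, and the new band is valid.*

*Proof.* The points shipped in the epoch are I.I.D. with law $\nu$. In stage $r$, condition on the marks and on the $r$-group, if any, of every box. This determines the loading and leaves the points independent. A real partner in $J$ has law $\nu(\cdot\mid J)$.

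For a sample $(J,J')$ in step 5, condition also on which probes lie in $J'$. Its entries come from different trucks, so they are independent. Each has mean $G(J')-G(J)$.

For the samples in step 6, condition instead on the points of all probes. The entries are again independent, with means $p(x_i,a)-G(J)$.

In both cases, (1) gives $\mathbb E|\Delta_i|\le2r+2\rho$. This bound is trivial when $r=2$.

Step 5 uses at most $8\Lambda T$ samples. A nonempty sample in step 6 is determined by its stage and by the leftmost and rightmost probes in $C$, so there are at most $\Lambda T^2$ of them. By Lemma 4(a) and a union bound, all are accurate with probability at least $1-T^{-2}$.

On this event, telescoping gives $|\hat G(J)-G(J)|\le\mathrm{err}(J)$. Hence
$$\Big|\hat p-\frac1M\sum_ip(x_i,a)\Big|\le s.\tag{7}$$
Monotonicity in $x$ now justifies both updates. □

**Lemma 6.** *For a large absolute constant $\kappa$, Algorithm 1 satisfies condition (b) of Lemma 3 with*
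$$\varepsilon(m)=\kappa\Lambda^2\left[\sqrt{\frac{K+n}{m}}+\Big(\frac{K(\rho+1/N)}{m}\Big)^{1/3}\right].$$

*Proof.* Fix $w$, write $\beta=\beta_w$, and assume $\beta w\ge\varepsilon(m)$. All groups below have class $w$.

*Step 1: Partners are available.* Call an $r$-group *heavy* if its $\nu$-mass is at least $\beta r/(16\Lambda)$. The other groups have total mass at most $\beta/(8\Lambda)$ at each scale, and at most $\beta/8$ over all scales.

Let $r_*$ be the smallest power of two in $[w,1]$ with $N\beta r_*\ge400\Lambda^2$, or $r_*=2$ if there is none. In either case,
$$r_*\le w+\frac{800\Lambda^2}{N\beta}.\tag{8}$$

A heavy $r$-group $J$ with $r_*\le r\le1$ has $N\nu(J)\ge24\Lambda$. On a given day, its number of probes is binomial with mean at most $N\nu(J)/8$. Its number of reserve boxes is binomial with mean at least $N\nu(J)/2$. Apply Chernoff bounds to both at the threshold $N\nu(J)/4$. On each day of stage $r$, all probes in $J$ are then paired with probability at least $1-2e^{-\Lambda}$.

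*Step 2: Most points have neighbors on both sides.* Split each $r_*$-group into *pieces* according to the action and the value of $\lfloor8p/w\rfloor$. There are at most
$$(2/r_*)\cdot K\cdot(17r_*/w)=34K/w$$
pieces. For $z=(x,a)$, let $C^+(z)$ and $C^-(z)$ be the parts of its piece with contexts at least $x$ and at most $x$, respectively. By monotonicity, both have the form used in step 6 of the algorithm.

For any finite measure $\lambda$ on the line and any $\theta>0$,
$$\lambda\{x:\lambda([x,\infty))<\theta\}\le\theta,\tag{9}$$
and likewise for left half-lines. Apply this in every piece with $\theta=\beta w/(544K)$. Outside a set of mass $\beta/8$, both $C^\pm(z)$ have mass at least $\theta$.

Call $z$ *good* if this holds and all groups containing $z$ are heavy. Good points have mass at least $3\beta/4$.

*Step 3: Good points are resolved.* Fix a good $z$, and let $J_r$ be its $r$-group. Consider the samples $(J_r,J_{r/2})$ for $r_*<r\le2$, together with the two samples $(J_{r_*},C^\pm(z))$. We show that they are likely all to have radius at most $\eta=w/(16\Lambda)$.

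When all probes in $J_r$ are paired, the size of a sample $(J_r,C)$ is the number of stage-$r$ trucks with a probe in $C$. We therefore check (5) with $v=2r+2\rho\le6$ and $q=\nu(C)/4$. By heaviness and (8),
$$\frac{r+\rho}{\nu(J_{r/2})}\le\frac{32\Lambda(w+\rho)}{\beta w},\qquad
\frac{r_*+\rho}{\nu(C^\pm(z))}\le\frac{544K}{\beta w}\Big(w+\rho+\frac{800\Lambda^2}{N\beta}\Big).$$
Since $\beta\le1$, the left side of (5) is in every case
$$O\left(\frac{\Lambda^4(K+n)}{m(\beta w)^2}+\frac{\Lambda^5K(\rho+1/N)}{m(\beta w)^3}\right)=O(\kappa^{-2}).$$
So (5) holds for large $\kappa$.

Combine Step 1, Lemma 4(b) and Lemma 5. Except with probability $T^{-2}+(2T+2)\Lambda e^{-\Lambda}\le1/3$, all these samples are accurate and have radius at most $\eta$.

In that case, $s\le\Lambda\eta=w/16$ in (6) for both $C^\pm(z)$. Also, $p$ varies by at most $w/8$ on a piece. By (7), the new band satisfies $U(z)\le p(z)+w/4$ and $L(z)\ge p(z)-w/4$, so $z$ is resolved. The expected resolved mass is thus at least $\frac23\cdot\frac34\beta=\beta/2$. □

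Lemmas 3, 5 and 6 together prove the main result, which matches Theorem 1.

**Theorem 3.** *In the finite setting, under Properties 1 and 2, the regret of Algorithm 1 is*
$$\tilde O\Big(\big(K(\rho+1/N)\big)^{1/3}T^{2/3}+\sqrt{(K+n)T}+N\Big).$$

*Remark 1.* **Independent Shocks.** When $n=N=2$, Algorithm 1 and Algorithm 2 below choose each action without looking at later orders. They therefore run in the original protocol, where $\rho=1/4$, and attain the first row of Table 1. Conversely, under independent shocks and $\delta=1/2$, a box played in the set $C$ of Lemma 1 contributes at most $10h^2$ to the Kullback–Leibler divergence. So the second bound of that lemma still holds, and our constructions give matching lower bounds.

*Remark 2.* **Implementation.** Algorithm 1 needs to know neither $\mu$ nor $\rho$, and it uses monotonicity only in the context. For each action, the band is a step function with $O(T)$ steps. Each epoch has $\tilde O(T^2)$ distinct samples, so the running time is polynomial.

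## 6. Continuous Action Space

With continuous actions, the provider can *create* a match by choosing one box's packaging to suit another's. A context with a wide range of unresolved failure probabilities has more to learn, but it can also match more companions. The proof below shows that these two effects cancel.

Let $B=\lceil\min\{T^{1/3},(T/\rho)^{1/4}\}\rceil$, where $T/0=\infty$. This is the only place where $\rho$ must be known. Divide the contexts into $B$ equal intervals, called *zones*, and keep only the $K=B$ actions $1/B,2/B,\dots,1$.

On a zone $b$, replace $c$ and $Q$ by their values at the midpoint. Replace $p$ by $\bar p(b,a)=\mathbb E[p(x,a)\mid x\in b]$, using the midpoint value if $\mu(b)=0$. By the Lipschitz assumption, these changes alter the regret by $O(T/B)$.

The algorithm looks only at zones. Given the zones and actions, outcomes have means $\bar p$ and trucks are independent. Moreover, (1) holds with $\bar p$ in place of $p$ and $\bar\rho=\rho+1/B$ in place of $\rho$. We use the bands, epochs and groups of Section 5, with zones as contexts.

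Only the finest groups are needed, namely the $w$-groups of class $w$. For such a group, write $J(b)=\{a:(b,a)\in J\}$.

**Algorithm 2: Matched Packaging (one epoch of $m$ boxes)**

1. Load the boxes in index order. On each truck, fix $\lfloor n/2\rfloor$ disjoint pairs of slots, each holding a *leader* and a *follower*.
2. A leader in zone $b$ plays uniformly from $W(b)$. Let $J$ be the finest group of its point. Its follower, in zone $b'$, plays uniformly from $J(b')$ if this set is nonempty. All other boxes play their smallest active action.
3. For each $J$, record the outcome of the first leader in $J$ on each truck that has one. Let $\hat G(J)$ and $\mathrm{err}(J)$ be the mean and radius of this sample.
4. For each $J$, zone $b$ and interval $I$ of actions, let $C=J\cap(\{b\}\times I)$. On each truck, take the first pair, if any, with leader in $J$ and follower in $C$. Record the follower's outcome minus the leader's.
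5. If this sample is nonempty, define $\hat p$ and $s$ by (6), and let $a_i$ be the followers' actions. Lower $U(b,a)$ to at most $\hat p+s$ for $a\ge\max_ia_i$. Raise $L(b,a)$ to at least $\hat p-s$ for $a\le\min_ia_i$.

**Theorem 4.** *In the continuous setting, under Properties 1 and 2, the regret of Algorithm 2 is*
$$\tilde O\big(\rho^{1/4}T^{3/4}+T^{2/3}+\sqrt{nT}+N\big).$$

*Proof.* We verify the two conditions of Lemma 3.

*Validity.* Condition on the leaders' groups and the followers' points. A follower depends on its leader only through the leader's group. Hence the leaders remain independent, and a leader in $J$ has law $\nu(\cdot\mid J)$.

Each sample therefore has independent entries. In step 3, they have mean $G(J)$, and we take $v=1$. In step 4, they have means $\bar p(b,a_i)-G(J)$, and we take $v=2w+2\bar\rho$. There are at most $T+T^2$ nonempty samples, so all are accurate with probability at least $1-T^{-2}$. On that event, the analogue of (7) and monotonicity in $a$ justify the updates.

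*Progress.* Fix $w$ and write $\beta=\beta_w$. The finest groups of class $w$ with $\nu(J)<\beta w/16$ have total mass at most $\beta/8$.

Given a leader in $J$, the follower lands on a point $(b,a)\in J$ with probability $\lambda_J(b,a)=\mu(b)/|J(b)|$. Thus
$$\nu(b,a)=\frac{|J(b)|}{|W(b)|}\,\lambda_J(b,a),\qquad\sum_J\frac{|J(b)|}{|W(b)|}=1.\tag{10}$$

Split each set $\{b\}\times J(b)$ into at most 17 pieces according to $\lfloor8\bar p/w\rfloor$. Let $C^\pm(z)$ be the parts of the piece of $z$ whose actions are at least, and at most, that of $z$. By monotonicity, both have the form used in step 4.

By (9), the points of $\{b\}\times J(b)$ with $\min_\pm\lambda_J(C^\pm(z))<\theta$ have $\lambda_J$-mass at most $34\theta$. By (10), their $\nu$-mass, summed over all $J$ and $b$, is at most $34\theta B$. This bound does not depend on the number of groups. Take $\theta=\beta/(272B)$, which makes it $\beta/8$.

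The remaining points have mass at least $3\beta/4$. Fix one of them, $z\in J$.

- A pair has its leader in $J$ with probability at least $\beta w/16$.
- For each sign, a pair has its leader in $J$ and its follower in $C^\pm(z)$ with probability at least $\beta^2w/(4352B)$.

For the three corresponding samples and $\eta=w/32$, the left side of (5) is
$$O\left(\frac{\Lambda}{mw^2}\Big[n+\frac1{\beta w}+\frac{B(w+\bar\rho)}{\beta^2w}\Big]\right)
=O\left(\frac{\Lambda(B+n)}{m(\beta w)^2}+\frac{\Lambda(B\rho+1)}{m(\beta w)^3}\right).$$
For a large constant $\kappa$, (5) therefore holds whenever $\beta w$ is at least
$$\varepsilon(m)=\kappa\Lambda\left[\sqrt{\frac{B+n}{m}}+\Big(\frac{B\rho+1}{m}\Big)^{1/3}\right].$$
Then, with probability at least $2/3$, the three samples are accurate and $s\le w/16$ for both $C^\pm(z)$. As in Lemma 6, this resolves $z$, and condition (b) follows.

By Lemma 3, the total regret is
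$$\tilde O\Big(N+\sqrt{(B+n)T}+(B\rho+1)^{1/3}T^{2/3}+T/B\Big).$$
Substituting the value of $B$ gives the claim. □

## 7. Conclusions

The value of conditional one-sided feedback depends on which boxes share a shock. When none do, it adds nothing to the observed outcomes and the monotonicity of $p$. When some do, it can lower the regret exponent, and the loading of trucks becomes part of the learning problem.

Our upper and lower bounds match in all parameters up to logarithmic factors, which we have not optimized. The lower bounds use material costs that depend on the context, as the original model allows. Better dependence on $K$ may be possible without this. Finally, the gains require $\rho$ to be small. Whether it is small for real shipments is an empirical question that this paper does not address.

## References

Agarwal A, Dekel O, Xiao L (2010) Optimal algorithms for online convex optimization with multi-point bandit feedback. *COLT*.

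Audibert JY, Munos R, Szepesvári C (2009) Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science* 410.

Birgé L (1999) Interval censoring: A nonasymptotic point of view. *Mathematical Methods of Statistics* 8.

Chatterjee S, Sen S (2021) Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands. arXiv:2110.10245.

Dümbgen L (2003) Optimal confidence bands for shape-restricted curves. *Bernoulli* 9.

Giles MB (2008) Multilevel Monte Carlo path simulation. *Operations Research* 56.

Gong EXY, Johnson M. How not to overpackage: AI for sustainability in HelloFresh's service supply chain. Manuscript submitted to *Management Science*.

Groeneboom P, Wellner JA (1992) *Information Bounds and Nonparametric Maximum Likelihood Estimation* (Birkhäuser).

Kleinberg R, Leighton T (2003) The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*.

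Lu T, Pál D, Pál M (2010) Contextual multi-armed bandits. *AISTATS*.

Slivkins A (2014) Contextual bandits with similarity information. *Journal of Machine Learning Research* 15.

Zuo S (2026) Online learning with ordered experts (via two-point feedback). arXiv:2611.07629.

## Appendix A: Proofs of Lemmas 1 and 2

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the bound
$$\mathrm{KL}(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(u'))\le\frac{(u-u')^2}{u'(1-u')}.$$

*Proof of Lemma 1.* Let $\Gamma$ be the window. Under the common law, run both instances with the same contexts, shocks and internal randomness. The histories agree unless some box played in $C$ under $p$ meets a shock in $\Gamma$. The expected number of such boxes is $hV$.

Under the block law, add each truck's block to the history. Given the blocks and the decisions, the day's outcomes are independent. A box has the same outcome law in both instances unless it is played in $C$ and its truck draws the block containing $\Gamma$. That block is drawn with probability $\delta$. The two failure probabilities then lie in $[1/4,3/4]$ and differ by at most $h/\delta$. The chain rule gives $\mathrm{KL}\le\frac{16}3h^2V/\delta$, and Pinsker's inequality finishes the proof. □

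*Proof of Lemma 2.* Let $\tau(a)=1\{a=1\}$ in the finite setting and $\tau(a)=1-a$ in the continuous setting. Use the common law, with
$$c=\frac{1-\tau(a)}2,\qquad p=\vartheta\,\tau(a),\qquad\vartheta=\tfrac12\pm h,\quad 0<h\le\tfrac14.$$
Then $\ell=\frac12\pm h\tau(a)$. An action has regret $h\tau(a)$ under one sign and $h(1-\tau(a))$ under the other. With $h=1/4$, the first day alone has average regret $N/8$.

If $\xi>\vartheta$, no box on the truck fails. Given $\xi\le\vartheta$, the outcomes are determined by the actions and by $\xi/\vartheta$, which is uniform under both signs. So a truck reveals no more than one $\mathrm{Ber}(\vartheta)$ variable.

With $h=\frac18\sqrt{n/T}$, the $T/n$ trucks give $\mathrm{KL}\le1/3$, so $\mathrm{TV}\le1/2$. The average regret is then at least $Th/4=\sqrt{nT}/32$. □

## Appendix B: Proof of Theorem 2

Let $h\le1/64$, $p_0(x,a)=(1+x-a)/2$ and $c=1-p_0$. Divide $[0,1]^2$ into squares $[ih,(i+1)h]\times[jh,(j+1)h]$, and call the squares with a given $i$ a *strip*.

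When $i-j$ is odd, the range of $p_0$ on the square is a window. Within a strip, these are $1/(2h)$ consecutive windows. Since $\delta$ divides $1/2$, exactly half of them are central. Call the corresponding $1/(4h)$ squares *candidates*.

Independently in each strip, choose a uniform candidate $R$, and on it set
$$p(z)=p_0(z)-\tfrac12\,\mathrm{dist}_\infty(z,\partial R).$$
Elsewhere let $p=p_0$. The slopes of $p$ lie in $[0,1]$ in the context and in $[-1,0]$ in the action. So Property 1 and the Lipschitz condition hold. By monotonicity, the values of $p$ on $R$ stay in the same window.

Fix a strip and the choices in all other strips. Let $P_0$ be the instance with no perturbation in this strip, and $P_R$ the instance perturbed on $R$. Let $V_R$ be the expected number of boxes played in $R$ under $P_0$. Since $\sum_RV_R\le Th$, at least half of the candidates have $V_R\le8Th^2$. Suppose that each of these has $\mathrm{TV}(P_0,P_R)\le1/2$.

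A context lies in the middle half of the strip with probability $h/2$. Under $P_R$, such a context incurs regret at least $h/8$ unless its box is played in $R$. For each of these candidates, the regret from the strip is therefore at least
$$\frac h8\Big(\frac{Th}2\big(1-\mathrm{TV}(P_0,P_R)\big)-V_R\Big)\ge\frac h8\Big(\frac{Th}4-8Th^2\Big)\ge\frac{Th^2}{64}.$$
Averaging over candidates and summing over the $1/h$ strips gives regret at least $Th/128$.

Under the common law, Lemma 1 gives $\mathrm{TV}\le8Th^3$. This permits $h\asymp T^{-1/3}$ and proves the term $T^{2/3}$.

If $\rho<T^{-1/3}$, that term dominates $\rho^{1/4}T^{3/4}$. Otherwise $(\rho/T)^{1/4}\le\rho$. Under the block law, Lemma 1 gives $\mathrm{TV}\le2h^2\sqrt{8T/\delta}$, which permits $h\asymp(\rho/T)^{1/4}$. Lemma 2 supplies the remaining terms. □

## Appendix C: Proof of Lemma 3

Let $H_j=1+\frac12+\dots+\frac1j$, so that $H_K\le\Lambda$. Define
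$$\Psi(x)=w(x)\big(\Lambda+H_{|W(x)|}\big)$$
when $w(x)>w_0$, and $\Psi(x)=0$ otherwise. Then $\Psi(x)\le2\Lambda w(x)$ and $w(x)\le\Psi(x)/\Lambda+1/T$. Once the band has become invalid, set $\Psi\equiv0$ permanently.

Consider an epoch that starts from a valid band, and a context with $w(x)>w_0$. If a fraction $f$ of $W(x)$ is resolved, then $\Psi(x)$ falls by at least $w(x)f$. There are three cases.

- If the new band is invalid, $\Psi(x)$ falls to zero.
- If it is valid and the class drops, the new value is at most $\Lambda w(x)\le\Psi(x)-w(x)$.
- If it is valid and the class is unchanged, the new set $W'(x)$ is a subset of $W(x)$ with no resolved action, because active sets and widths only shrink. Hence $H_{|W(x)|}-H_{|W'(x)|}\ge f$.

By condition (b), the conditional expected decrease of $\int\Psi\,d\mu$ is at least
$$\frac12\sum_{w>w_0}\big(\beta_ww-\varepsilon(m)\big)\ge\frac1{4\Lambda}\int\Psi\,d\mu-\Lambda\varepsilon(m).$$
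Let $\Phi_E$ be the expectation of $\int\Psi\,d\mu$ at the start of epoch $E$. For each completed epoch,
$$\Phi_{E+1}\le\Big(1-\frac1{4\Lambda}\Big)\Phi_E+\Lambda\varepsilon(m_E).$$

Put $u_E=N\gamma^E\Phi_E$. A completed epoch has $N\gamma^E\le m_E\le T$, and $\gamma(1-\frac1{4\Lambda})\le1$. Therefore
$$u_0\le2\Lambda N,\qquad u_{E+1}\le u_E+2\Lambda T\varepsilon(T).$$
There are $O(\Lambda^2)$ epochs, so $\sum_Eu_E=\tilde O(N+T\varepsilon(T))$.

By (4), a box shipped under a valid band has regret at most $2\Psi(x)/\Lambda+2/T$. Epoch $E$ has at most $\Lambda m_E\le2\Lambda N\gamma^E$ boxes. The regret incurred under valid bands is thus at most $4\sum_Eu_E+2$. By condition (a), the band ever becomes invalid with probability at most $1/T$, which adds $O(1)$. □

## Appendix D: Proof of Lemma 4

(a) Let $\Sigma=\sum_i\mathbb E|\Delta_i|$ and $\hat\Sigma=\sum_i|\Delta_i|$. Both $\sum_i\Delta_i$ and $\hat\Sigma$ have variance at most $\Sigma$. By Bernstein's inequality, with probability at least $1-4e^{-\Lambda}$,
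$$\Big|\sum_i(\Delta_i-\mathbb E\Delta_i)\Big|\le\sqrt{2\Sigma\Lambda}+2\Lambda,\qquad|\hat\Sigma-\Sigma|\le\sqrt{2\Sigma\Lambda}+\Lambda\le\frac\Sigma2+2\Lambda.$$

The second inequality gives $\Sigma\le2\hat\Sigma+4\Lambda$. So the first deviation is at most $2\sqrt{\hat\Sigma\Lambda}+5\Lambda=M\cdot\mathrm{rad}$.

It also gives $\hat\Sigma\le\frac32Mv+2\Lambda$, and hence
$$\mathrm{rad}\le3\sqrt{\frac{v\Lambda}M}+\frac{8\Lambda}M.$$
If $\eta\le v$ and $M\ge36\Lambda v/\eta^2$, each of these two terms is at most $\eta/2$.

(b) Since $\lfloor n/2\rfloor\ge n/3$, a truck holds a success with probability at least $1-e^{-nq/3}\ge\frac12\min\{1,nq/3\}$. By (5), the number of such trucks is binomial with mean at least
$$\frac{m}{6(n+1/q)}\ge\frac{72\Lambda v}{\eta^2}\ge72\Lambda.$$
By the Chernoff bound, it is at least half its mean with probability at least $1-e^{-\Lambda}$. □
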